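\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\bE}{\beta_{\rm E}}
\newcommand{\btv}{\beta_{\rm tv}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Exact Norm-Independent PID and PI Gain Regions\\ for Uncertain Non-Affine MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
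\maketitle

\begin{abstract}
The exact PID and PI gain regions known for non-affine MIMO systems assume
that the Jacobian bounds hold in the Euclidean norm. Bounds for networks are
often stated in other norms, for instance as diagonal dominance. This paper
determines the scalar gains that give exponential regulation for every norm,
with constants independent of the norm and the dimension. For time-invariant
first-order plants with state Lipschitz constant $L$ and input margin $b$,
the PI region consists of the positive gains with
$\lambda_*(k_i+Lk_p)<bk_p^2$, where $\lambda_*=1.2550\ldots$ solves
$\lambda\ln\frac{\lambda}{\lambda-1}=2$. For second-order plants with
positive Lipschitz bounds, the PID region consists of the positive gains for
which $b$ exceeds the principal eigenvalue of an optimal-transport operator
on moduli of continuity. In both cases the maximum norm is the worst one:
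if $b$ is below the threshold, a smooth plant of some finite dimension with
diagonally dominant input Jacobian has a periodic orbit. For all positive
gains, the threshold lies strictly between that of the linear test and that
of the time-varying matrix family. For PI control the three thresholds are in
the ratio $1:\lambda_*:2$. Thus neither linear test plants nor common Lyapunov
functions for the matrix family recover the norm-independent region.
\end{abstract}

\section{Introduction}

A PID controller for a nonlinear plant with many channels is usually tuned
from a few bounds on the plant. The set of all gains that such bounds justify
shows how much the bounds are worth, and it is the natural domain for further
tuning. This set depends on the sizes of the bounds. It may also depend on
the norm in which they are measured.

For the Euclidean norm the theory is now sharp. Zhao and Guo~\cite{ZG} gave
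sufficient PID and PI conditions for non-affine plants with bounded state
Jacobians and a strongly monotone input map. Zhao~\cite{Z} found the exact
regions for $m\ge2$ channels. They do not depend on $m$, they are detected by
linear plants, and they are certified by common quadratic Lyapunov functions.
The PI region is $k_i+Lk_p<bk_p^2$. Zhao, Zhu and Guo~\cite{ZZG} then showed
that one linear plant decides global PID regulation for scalar plants, and
for affine multivariable plants with symmetric Jacobians.

In a network, the available information is more often a bound on row sums.
The requirement that each input affect its own channel more than all other
inputs combined is the maximum-norm form of strong monotonicity.
Non-Euclidean contraction theory gives stability criteria under such
hypotheses~\cite{DJB,PDB}, including criteria for low-gain integral
control~\cite{SP}. For bounded signals, the $L^1$ small-gain condition is
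known to be exact against time-varying perturbations, and against nonlinear
perturbations with memory that are constrained only in gain~\cite{DO,KP}.
Those necessity results do not cover a static, time-invariant map with
bounded Jacobian. Such a map must respect its bounds between \emph{every two
points} of a trajectory.

We therefore ask which of the gains in~\cite{Z} remain admissible when the
same three bounds hold in an arbitrary norm. The answer comes from comparing
a trajectory with its own time shifts. The distance between the values of the
control at two times $\tau$ apart is described by a modulus of continuity
$d(\tau)$, and the feedback loop acts on $d$ through a nonlinear operator
$\cT$. Supersolutions of the eigenvalue problem for $\cT$ give an inner
region, and subsolutions give an outer region. The contributions are as
follows.

\emph{i) Exact norm-independent regions.}
For first-order plants under PI control and second-order plants under PID
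control, the inner and outer thresholds coincide. Positive scalar gains
regulate the class exponentially, uniformly over all norms and dimensions, if
and only if $b>\beta_*$, where $\beta_*$ is the principal eigenvalue of $\cT$.
The maximum norms alone give the same region. For $b<\beta_*$ we construct a
smooth plant with a periodic orbit.

\emph{ii) A closed form for PI control.}
The PI eigenvalue problem can be solved explicitly, and the region is
\[
\lambda_*(k_i+Lk_p)<bk_p^2,\qquad \lambda_*=1.2550\ldots .
\]
So increasing both Euclidean gains by the factor $\lambda_*$ covers every
norm, and no smaller factor does. The PID characterization is variational
rather than in closed form, but the PI solution yields an explicit sufficient
PID tuning rule.

\emph{iii) Failure of both Euclidean endpoints.}
For all positive gains, $\bE<\beta_*<\btv$. Here $\bE$ is the threshold
of~\cite{Z}, above which admissible linear plants are stable in every norm,
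and $\btv$ is the $L^1$ threshold for time-varying Jacobians. The coincidence
of linear test, nonlinear class and common certificate found in~\cite{Z}
therefore breaks on both sides.

Several ingredients have precedents. Time-shift comparison underlies the
Zames--Falb multipliers~\cite{ZF}. Kharitenko and Scherer~\cite{KS} proved
those multipliers exact, in discrete time and in the Euclidean setting, by
raising the dimension and interpolating a nonlinearity through periodic data.
Our necessity proof follows that plan, with McShane's extension
theorem~\cite{McS} and peaking functions as in~\cite{W}. Linear extremal
problems over classes with a given modulus of continuity go back to
Korneichuk and Stechkin~\cite{K}; here the modulus is itself the unknown.
The existence proof for the eigenvalue adapts a standard argument of
nonlinear Perron--Frobenius theory~\cite{LN}.

Section~\ref{sec:main} formulates the problem and states the exact
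characterization. Section~\ref{sec:pi} gives the PI formula and the PID
tuning rule. Section~\ref{sec:gaps} treats the two gaps.
Section~\ref{sec:proofs} contains the proofs.

\paragraph{Notation.}
$X$ denotes $\R^m$ with an arbitrary norm, and $\ell_\infty^m$ is $\R^m$ with
the maximum norm. Matrices carry the induced norm, and
$\mu(A):=\lim_{h\downarrow0}(\norm{I+hA}-1)/h$ is the logarithmic norm.
For a measure $\nu$, $\norm\nu$ is its total variation. The unit mass at zero
is $\delta_0$, and $D^+$ is the upper right Dini derivative. We write
$d_0(\tau):=\min\{|\tau|,1\}$ and $\Delta_\tau\psi:=\psi(0)-\psi(-\tau)$.
Constants $C$ may change from line to line. They never depend on $X$ or on
the plant.

\section{PID and PI control of non-affine systems in normed spaces}
\label{sec:main}

\subsection{Problem formulation and the norm-independent gain region}

Let $n\in\{1,2\}$ and consider
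\begin{equation}\label{eq:plant}
x^{(n)}=f(x_1,\dots,x_n,u),\qquad x_j:=x^{(j-1)},\qquad x,u\in X.
\end{equation}
The class $\cF(X)$ consists of all $C^1$ maps $f$ that satisfy, at every point,
\begin{equation}\label{eq:class}
\Big\|\frac{\partial f}{\partial x_j}\Big\|\le L_j\quad(1\le j\le n),
\qquad \mu\Big(-\frac{\partial f}{\partial u}\Big)\le-b .
\end{equation}
Throughout, $b>0$. For $n=2$ we assume $L_1,L_2>0$, and for $n=1$ we write
$L=L_1\ge0$. For the Euclidean norm these are the classes of~\cite{Z}. For
$X=\ell_\infty^m$, the first condition bounds absolute row sums and the
second reads
\[
\frac{\partial f_r}{\partial u_r}-\sum_{s\ne r}
\Big|\frac{\partial f_r}{\partial u_s}\Big|\ge b,\qquad r=1,\dots,m.
\]

For a setpoint $y^*$, put $e=y^*-x$ and $\dot\eta=e$. We use
$u=k_i\eta+k_pe$ if $n=1$ and $u=k_i\eta+k_pe+k_d\dot e$ if $n=2$. The gains
are scalars, written $k=(k_0,\dots,k_n)$ with $k_0=k_i$, $k_1=k_p$, $k_2=k_d$.
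The flow of $\dot u=-f(y^*,0,u)$ is a strict contraction, so it has a unique
equilibrium $u^*$. (For $n=1$, omit the velocity argument here and below.) Set
\[
z_0:=\eta-u^*/k_0,\qquad z_j:=e^{(j-1)}\quad(1\le j\le n),\qquad
\norm z:=\sum_{j=0}^n\norm{z_j}.
\]

\begin{definition}[Norm-independent gain region]
A gain vector with $k_0\ne0$ belongs to $\Omega^{\rm all}$ if there are
$M,\alpha>0$, depending only on the gains and the bounds, with the following
property. For every $m$, every norm on $\R^m$, every $f\in\cF(X)$, every
setpoint and every initial state, the solution exists for all $t\ge0$ and
\begin{equation}\label{eq:exp}
\norm{z(t)}\le Me^{-\alpha t}\norm{z(0)} .
\end{equation}
The region $\Omega^\infty$ is defined in the same way using only the spaces
$\ell_\infty^m$, $m\ge1$.
\end{definition}

Requiring $\eta(0)=0$, as in~\cite{Z}, gives the same regions, because
$\cF(X)$ is invariant under translations of $u$. Clearly
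$\Omega^{\rm all}\subseteq\Omega^\infty$. The plant $f=bu$ shows that
$s^{n+1}+bK(s)$ must be Hurwitz, where $K(s):=\sum_{j=0}^nk_js^j$. Hence
admissible gains are positive, and we assume positivity from now on. The
polynomial $K$ is then Hurwitz.

\subsection{An operator on moduli of continuity}

Put $q:=u-u^*=\sum_{j=0}^nk_jz_j$ and
$F(z_1,\dots,z_n,q):=f(y^*-z_1,-z_2,u^*+q)$. The map $F$ vanishes at the
origin and obeys the bounds \eqref{eq:class}. Since $\dot z_n=-F$,
\begin{equation}\label{eq:loop}
\frac{\dot q}{k_n}=-F(z_1,\dots,z_n,q)+\sum_{j=1}^n\frac{k_{j-1}}{k_n}z_j .
\end{equation}
The signals $z_j$ and the last sum are obtained from $q$ through the stable
filters
\[
G_j(s):=\frac{s^j}{K(s)}\quad(1\le j\le n),\qquad
G_0(s):=\sum_{j=1}^n\frac{k_{j-1}}{k_n}G_j(s).
\]
Their impulse responses are measures $\nu_j=a_j\delta_0+h_j(r)\,dr$ on
$[0,\infty)$. They have total mass zero, and
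$|h_j(r)|+|h_j'(r)|\le Ce^{-\gamma_0r}$ for some $\gamma_0>0$. The atoms are
$a_0=k_{n-1}/k_n^2$ and $a_n=1/k_n$, with $a_1=0$ if $n=2$. We set $L_0:=1$.

\begin{definition}[Moduli and the operator $\cT$]
Let $\cM$ be the set of even subadditive functions $d:\R\to[0,\infty)$ with
$d\le Cd_0$ for some $C$. Let $\cM_+$ consist of those that are also bounded
below by a positive multiple of $d_0$. For $d\in\cM$, let $\Lip(d)$ be the
set of $\psi:\R\to\R$ with $|\psi(t)-\psi(s)|\le d(t-s)$ for all $s,t$. Define
\begin{align*}
W_jd(\tau)&:=\sup\{\Delta_\tau(\nu_j*\psi):\psi\in\Lip(d)\},\qquad 1\le j\le n,\\
W_0d(\tau)&:=\sup\{\Delta_\tau(\nu_0*\psi):\psi\in\Lip(d),\ \Delta_\tau\psi=d(\tau)\},
\end{align*}
and
\begin{equation}\label{eq:beta}
\cT d:=\sum_{j=0}^nL_jW_jd,\qquad
\beta_*(k):=\inf\{\beta:\ \cT d\le\beta d\ \text{for some }d\in\cM_+\}.
\end{equation}
\end{definition}

The constraint in $W_0$ is met by $\psi=-d$. By Kantorovich--Rubinstein
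duality, $W_jd(\tau)$ for $j\ge1$ is the least cost of transporting the
positive part of $\nu_j-\nu_j(\cdot-\tau)$ onto its negative part, when moving
unit mass from $s$ to $t$ costs $d(t-s)$. The operator $\cT$ acts on scalar
functions and involves neither $X$ nor $b$.

\subsection{Endpoint coincidence and the exact gain region}

\begin{theorem}[Exact norm-independent PID and PI regions]\label{thm:main}
Let $n\in\{1,2\}$.

i) For all positive gains, $\cT d=\beta_*d$ has a nonzero solution $d\in\cM$, and
\begin{equation}\label{eq:dual}
\beta_*=\max\{\beta:\ \cT d\ge\beta d\ \text{for some nonzero }d\in\cM\}.
\end{equation}

ii) The gain regions are
\[
\Omega^{\rm all}=\Omega^\infty=\{k\in\R_{>0}^{n+1}:\ b>\beta_*(k)\}.
\]

iii) If the gains are positive and $b<\beta_*(k)$, there are $m$ and a
$C^\infty$ map $f\in\cF(\ell_\infty^m)$, with bounded Jacobian, whose closed
loop has a solution with nonconstant periodic error.
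\end{theorem}

The proof is given in Section~\ref{sec:proofs}.

\begin{remark}
Every trial modulus $d\in\cM_+$ gives the two-sided estimate
\[
\inf_{\tau>0}\frac{\cT d(\tau)}{d(\tau)}\le\beta_*\le
\sup_{\tau>0}\frac{\cT d(\tau)}{d(\tau)} .
\]
Also $\beta_*(tk)=\beta_*(k)/t$ for $t>0$. Thus the ray through any positive
$k$ lies in the region precisely for $t>\beta_*(k)/b$.
\end{remark}

\section{The PI region in closed form and a PID tuning rule}\label{sec:pi}

The function
$\lambda\ln\frac\lambda{\lambda-1}=\int_0^1(1-x/\lambda)^{-1}dx$ decreases
from $\infty$ to $1$ on $(1,\infty)$. Let $\lambda_*=1.2550\ldots$ be the
point where it equals $2$. For $\gamma>0$, define
\[
d_\gamma(\tau):=\ln\frac{\lambda_*-e^{-\gamma|\tau|}}{\lambda_*-1},\qquad
E_\gamma\psi(t):=\psi(t)-\int_0^\infty\gamma e^{-\gamma r}\psi(t-r)\,dr .
\]
The transfer function of $E_\gamma$ is $s/(s+\gamma)$.

\begin{lemma}\label{lem:pi}
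We have $d_\gamma\in\cM_+$, and $E_\gamma$ maps $\Lip(d_\gamma)$ into
$\Lip(\lambda_*d_\gamma)$. For each $\tau>0$ there is
$\psi\in\Lip(d_\gamma)$ with $\Delta_\tau\psi=d_\gamma(\tau)$ and
$\Delta_\tau(E_\gamma\psi)=\lambda_*d_\gamma(\tau)$.
\end{lemma}

\begin{proof}
Rescale time so that $\gamma=1$, and drop the subscript. On $(0,\infty)$ the
derivative $d'(r)=e^{-r}/(\lambda_*-e^{-r})$ is positive and decreasing. As
$d$ is bounded, $d\in\cM_+$. Moreover,
\[
e^{-r}(d'(r)+1)=\lambda_*d'(r),\qquad
\int_0^\infty e^{-r}d(r)\,dr=\int_0^\infty e^{-r}d'(r)\,dr
=\int_0^1\frac{x\,dx}{\lambda_*-x}=1 .
\]
Split $E\psi(0)=\int_0^\infty e^{-r}(\psi(0)-\psi(-r))\,dr$ at $r=\tau$. This
gives
\begin{align*}
\Delta_\tau(E\psi)={}&\int_0^\tau e^{-r}\bigl(\psi(0)-\psi(-r)\bigr)dr
+e^{-\tau}\Delta_\tau\psi\\
&+(1-e^{-\tau})\int_0^\infty e^{-r}\bigl(\psi(-\tau-r)-\psi(-\tau)\bigr)dr .
\end{align*}
For $\psi\in\Lip(d)$, bound each increment by $d$ and integrate by parts:
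\[
\Delta_\tau(E\psi)\le\int_0^\tau e^{-r}d'(r)\,dr+1-e^{-\tau}
=\int_0^\tau e^{-r}(d'(r)+1)\,dr=\lambda_*d(\tau).
\]
The mapping property follows by translating $\psi$ and changing its sign.

Equality holds for the function that equals $0$ on $[0,\infty)$, $-d(t)$ on
$[-\tau,0]$, and $d(t+\tau)-d(\tau)$ on $(-\infty,-\tau]$. It obeys the
Lipschitz condition on each side of $-\tau$. For $s<-\tau<t$, both
$\psi(s)-\psi(-\tau)$ and $\psi(t)-\psi(-\tau)$ lie in $[0,d(t-s)]$. Hence
$\psi\in\Lip(d)$.
\end{proof}

\begin{theorem}[Exact norm-independent PI region]\label{thm:pi}
For $n=1$ we have $\beta_*=\lambda_*(k_i+Lk_p)/k_p^2$, and therefore
\[
\Omega^{\rm all}=\Omega^\infty=
\bigl\{(k_i,k_p)\in\R_{>0}^2:\ \lambda_*(k_i+Lk_p)<bk_p^2\bigr\}.
\]
\end{theorem}

The same modulus gives an explicit PID condition for the ratio
$k_p^2=4k_ik_d$ used in the Ziegler--Nichols rules~\cite{ZN}.

\begin{corollary}[A sequential PID tuning rule]\label{cor:zn}
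Let $n=2$. Choose $k_p>1.472\,L_1/b$. Next choose $k_d>0$ so large that
\[
1.416\,\frac{k_p}{k_d^2}+1.576\,\frac{L_2}{k_d}<b-1.472\,\frac{L_1}{k_p},
\]
and set $k_i=k_p^2/(4k_d)$. These gains belong to $\Omega^{\rm all}$.
\end{corollary}

\begin{proof}
Put $\gamma=k_p/(2k_d)$, so that $K=k_d(s+\gamma)^2$. The filters $G_0$ and
$G_2$ act as $\frac\gamma{k_d}(E_\gamma+E_\gamma^2)$ and
$\frac1{k_d}E_\gamma^2$. The norm $\norm{\nu_1}$ is the total variation of
$re^{-\gamma r}/k_d$, which is $4e^{-1}/k_p$. By Lemma~\ref{lem:pi},
\[
\cT d_\gamma\le\Big(\frac{\lambda_*+\lambda_*^2}2\,\frac{k_p}{k_d^2}
+4e^{-1}\frac{L_1}{k_p}+\lambda_*^2\,\frac{L_2}{k_d}\Big)d_\gamma .
\]
The decimals in the statement exceed these three constants, so
Theorem~\ref{thm:main} applies.
\end{proof}

\section{Limits of linear tests and common Lyapunov certificates}
\label{sec:gaps}

The approach of~\cite{ZG,Z} embeds the closed loop in the family
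\begin{equation}\label{eq:family}
\dot z_{j-1}=z_j\ \ (1\le j\le n),\qquad
\dot z_n=\sum_{j=1}^nD_jz_j-\Theta q,\qquad
\norm{D_j}\le L_j,\quad\mu(-\Theta)\le-b .
\end{equation}
Constant matrices give the linear test. A common Lyapunov function must also
handle time-varying matrices. Define
\[
\beta(\omega):=\Re G_0(\mathrm i\omega)+\sum_{j=1}^nL_j|G_j(\mathrm i\omega)|,
\qquad \bE:=\sup_{\omega>0}\beta(\omega),\qquad
\btv:=\sum_{j=0}^nL_j\norm{\nu_j}.
\]
As $\omega\to\infty$, $\beta(\omega)$ tends to
$\beta_\infty:=\sum_{j=0}^nL_ja_j$. For $n=1$,
\[
\bE=\beta_\infty=\frac{k_i+Lk_p}{k_p^2},\qquad \btv=2\bE .
\]
For $n=2$, with $\chi(\omega):=|K(\mathrm i\omega)|^2$,
\begin{equation}\label{eq:betaomega}
\beta(\omega)=\frac{k_p\omega^4}{\chi(\omega)}
+\frac{L_1\omega+L_2\omega^2}{\sqrt{\chi(\omega)}}
=\beta_\infty+\frac{L_1}{k_d\omega}+O(\omega^{-2}).
\end{equation}
Since $\beta(0+)=0$, the supremum is then attained and exceeds
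$\beta_\infty$. In both cases, $b>\bE$ is the exact Euclidean condition
of~\cite{Z} for $m\ge2$.

\begin{theorem}[Strict gaps at both endpoints]\label{thm:gaps}
Let $n\in\{1,2\}$ and let the gains be positive.

i) If $b>\bE$, every constant member of \eqref{eq:family} is Hurwitz, in
every $X$.

ii) If $b>\btv$, then \eqref{eq:family} with bounded measurable coefficients
is exponentially stable, uniformly in the coefficients and in $X$. If
$b<\btv$, it has a nonzero periodic solution for some such coefficients in
some $\ell_\infty^m$.

iii) $\bE<\beta_*<\btv$.
\end{theorem}

\begin{remark}
Both intervals in iii) are nonempty for every choice of positive gains. If
$\bE<b<\beta_*$, all admissible linear plants are stable, yet the plant of
Theorem~\ref{thm:main}~iii) oscillates. Its closed-loop Jacobian is Hurwitz at
every point. If $\beta_*<b<\btv$, all time-invariant nonlinear plants are
regulated, yet in some dimension no function decreases strictly along all
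nonzero solutions of \eqref{eq:family}. This excludes common Lyapunov
functions of any form, not only quadratic ones.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

We first study the eigenvalue problem. We then prove stability from a
supersolution and construct an oscillation from a subsolution. The theorems
are assembled in the last subsection.

\subsection{The principal eigenvalue}

We repeatedly use McShane's formula~\cite{McS} in the following form. Let
$d\in\cM$, and suppose $|\psi(t)-\psi(s)|\le d(t-s)+\varepsilon$ on an
interval $I$. Then
\begin{equation}\label{eq:mcshane}
\phi(t):=\inf_{s\in I}\{\psi(s)+d(t-s)\}\quad\text{satisfies}\quad
\phi\in\Lip(d),\qquad 0\le\psi-\phi\le\varepsilon\ \text{ on }I.
\end{equation}
Fix $R\ge\norm{h_0}_{L^1}$ and put
\[
\tilde\nu_0:=R\delta_0+\nu_0,\quad \tilde\nu_j:=L_j\nu_j\ (j\ge1),\quad
\cS d:=\cT d+Rd,\quad J(d):=\int_0^\infty e^{-\gamma_0r}d(r)\,dr .
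\]

\begin{lemma}\label{lem:basic}
i) For $d\in\cM$,
\begin{equation}\label{eq:S}
\cS d(\tau)=\sum_{j=0}^n\ \sup_{\psi\in\Lip(d)}\Delta_\tau(\tilde\nu_j*\psi).
\end{equation}
The functions $W_0d+Rd$ and $W_jd$, $j\ge1$, belong to $\cM$, and
$W_jd\le\norm{\nu_j}d$ for all $j$. The map $\cS:\cM\to\cM$ is order
preserving and positively homogeneous.

ii) $\cT d\le\beta_\infty d+CJ(d)\,d_0$, with $C$ independent of $d$.

iii) If $d_l\in\cM$, $d_l\le Cd_0$ and $d_l\to d$ pointwise as $l\to\infty$,
then $\cS d_l\to\cS d$ pointwise.

iv) If $\cT d\ge\beta d$ for a nonzero $d\in\cM$, then $\beta\le\beta_*$.
\end{lemma}

\begin{proof}
i) Given $\psi\in\Lip(d)$, let $g:=d(\tau)-\Delta_\tau\psi\ge0$ and
$\psi^+:=\max\{\psi,\psi(0)+g-d\}$. Then $\psi^+\in\Lip(d)$,
$0\le\psi^+-\psi\le g$, and $\Delta_\tau\psi^+=d(\tau)$. Replacing $\psi$ by
$\psi^+$ raises $\Delta_\tau(\tilde\nu_0*\psi)$ by at least
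$(R+a_0-\norm{h_0}_{L^1})g\ge0$. So the first supremum in \eqref{eq:S} equals
$Rd(\tau)+W_0d(\tau)$.

The set $\Lip(d)$ is invariant under translation and change of sign. Hence,
for each measure $\nu$ occurring here, $\sup_\psi\Delta_\tau(\nu*\psi)$ equals
$\sup_{\psi,t}|(\nu*\psi)(t)-(\nu*\psi)(t-\tau)|$. This is even and
subadditive in $\tau$, and at most $\norm\nu d(\tau)$. The remaining claims
follow.

ii) Since $\nu_j$ has mass zero and $\int_0^\infty h_j'=-h_j(0)$,
\begin{equation}\label{eq:smooth}
\begin{aligned}
(\nu_j*\psi)(t)&=\int_0^\infty h_j(r)\bigl(\psi(t-r)-\psi(t)\bigr)dr,\\
(h_j*\psi)'(t)&=\int_0^\infty h_j'(r)\bigl(\psi(t-r)-\psi(t)\bigr)dr .
\end{aligned}
\end{equation}
Both are bounded by $CJ(d)$. Use the first bound for $|\tau|\ge1$ and the
second for $|\tau|\le1$.

iii) The $d_l$ are uniformly Lipschitz, so
$\varepsilon_l:=\sup_{|t|\le2H}|d_l-d|\to0$ for each $H$. By
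\eqref{eq:mcshane}, a member of either of $\Lip(d)$ and $\Lip(d_l)$ is within
$\varepsilon_l$ of a member of the other on $[-H,H]$. All these functions have
uniformly bounded oscillation. Thus, for fixed $\tau$ and $H>|\tau|$, we have
$|\cS d_l(\tau)-\cS d(\tau)|\le C\varepsilon_l+Ce^{-\gamma_0(H-|\tau|)}$.

iv) Let $\cT\hat d\le\hat\beta\hat d$ with $\hat d\in\cM_+$, and put
$t:=\sup d/\hat d\in(0,\infty)$. Then
$(\beta+R)d\le\cS d\le t\cS\hat d\le t(\hat\beta+R)\hat d$. Since
$\cS\hat d\ge0$, we have $\hat\beta+R\ge0$. Dividing by $\hat d$ and
approaching the supremum gives $\beta\le\hat\beta$.
\end{proof}

\begin{lemma}\label{lem:chord}
For every $\omega>0$ we have $\beta(\omega)<\beta_*$. In particular,
$\beta_*\ge\bE\ge\beta_\infty$.
\end{lemma}

\begin{proof}
Let $c(\tau):=2|\sin(\omega\tau/2)|$, which belongs to $\cM$. Fix
$\tau\in(0,2\pi/\omega)$. Unit sinusoids of frequency $\omega$ lie in
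$\Lip(c)$, so $W_jc(\tau)\ge|G_j(\mathrm i\omega)|c(\tau)$ for $j\ge1$.

For $j=0$, put $\vartheta:=\omega(t+\tau/2)$ and consider
\[
\psi(t):=\frac{\sin\vartheta\pm\varepsilon\cos l\vartheta}
{\sqrt{1+\varepsilon^2l^4}},\qquad l\in\mathbb N .
\]
The function $\cos l\vartheta$ is an $l^2$-Lipschitz function of
$\cos\vartheta$, and $c$ is the chord length on the unit circle. The
Cauchy--Schwarz inequality therefore gives $\psi\in\Lip(c)$. With the better
sign,
\[
\Delta_\tau(\tilde\nu_0*\psi)=
\frac{(R+\Re G_0(\mathrm i\omega))\,c(\tau)
+2\varepsilon\,|\Im G_0(\mathrm il\omega)|\,|\sin(l\omega\tau/2)|}
{\sqrt{1+\varepsilon^2l^4}} .
\]
Since $G_0$ is stable and nonconstant, $\Im G_0(\mathrm i\,\cdot)$ is a nonzero
rational function. Fix two consecutive integers $l$ at which
$\Im G_0(\mathrm il\omega)\ne0$. For every $\varphi$, one of them satisfies
$|\sin l\varphi|\ge\frac12|\sin\varphi|$. Hence
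$\cT c\ge(\beta(\omega)+\kappa\varepsilon-C\varepsilon^2)c$, with $\kappa>0$
and $C$ independent of $\tau$. Take $\varepsilon$ small and apply
Lemma~\ref{lem:basic}~iv).
\end{proof}

\begin{lemma}\label{lem:eigen}
There is a nonzero $d\in\cM$ with $\cT d=\beta_*d$. If $n=1$, then
$\beta_*=\lambda_*(k_i+Lk_p)/k_p^2$.
\end{lemma}

\begin{proof}
Let $n=1$ and $\gamma=k_i/k_p$. The filters $G_1$ and $G_0$ act as
$E_\gamma/k_p$ and $\gamma E_\gamma/k_p$. Lemma~\ref{lem:pi} gives
$\cT d_\gamma=\lambda_*(\gamma+L)k_p^{-1}d_\gamma$. By \eqref{eq:beta} and
Lemma~\ref{lem:basic}~iv), this eigenvalue is $\beta_*$.

Let $n=2$. Then $\beta_*>\beta_\infty$ by \eqref{eq:betaomega} and
Lemma~\ref{lem:chord}. Put $\rho_*:=\beta_*+R$ and let $\rho>\rho_*$. A large
multiple $\hat d$ of a supersolution in \eqref{eq:beta} satisfies
$\cS\hat d+d_0\le\rho\hat d$. The iterates of $d\mapsto(\cS d+d_0)/\rho$,
started at zero, thus increase and stay below $\hat d$. By
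Lemma~\ref{lem:basic}~iii), their limit $d^\rho\in\cM_+$ satisfies
\[
\rho\,d^\rho=\cS d^\rho+d_0 .
\]
Let $N_\rho:=\sup d^\rho/d_0$. Then $\cS d^\rho\le(\rho-1/N_\rho)d^\rho$, so
$N_\rho\ge1/(\rho-\rho_*)$. On the other hand, Lemma~\ref{lem:basic}~ii) gives
\[
(\beta_*-\beta_\infty)N_\rho\le CJ(d^\rho)+1 .
\]
The functions $d^\rho/N_\rho$ are $1$-Lipschitz and bounded by $d_0$. Along a
sequence $\rho\downarrow\rho_*$ they converge pointwise to some $d\in\cM$. The
last inequality gives $J(d)>0$, and Lemma~\ref{lem:basic}~iii) gives
$\cS d=\rho_*d$.
\end{proof}

\subsection{Stability from a supersolution}

By the mean-value formula and the convexity of $\norm\cdot$ and $\mu$, an
increment of $F$ has the form
$\Theta\,\delta q-\sum_{j\ge1}D_j\,\delta z_j$ with matrices as in
\eqref{eq:family}. So \eqref{eq:loop} gives, for the difference of two
solutions,
\begin{equation}\label{eq:dini}
\frac1{k_n}D^+\norm{\delta q}\le-(b+R)\norm{\delta q}
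+\Big\|R\,\delta q+\sum_{j=1}^n\frac{k_{j-1}}{k_n}\delta z_j\Big\|
+\sum_{j=1}^nL_j\norm{\delta z_j}.
\end{equation}
The same holds with $R$ replaced by $0$. The norm
$|z|:=\norm q+\sum_{j<n}\norm{z_j}$ is equivalent to $\norm z$, with constants
depending only on the gains. It satisfies $D^+|\delta z|\le C|\delta z|$.
In particular, solutions are forward complete and
\begin{equation}\label{eq:gronwall}
\norm{z(t)}\le Ce^{Ct}\norm{z(0)} .
\end{equation}

We attach a past to each solution. Extend $z_0$ to $t<0$ by its Taylor
polynomial of degree $n$ at zero, multiplied by a fixed smooth cutoff that
equals $1$ near zero and vanishes for $t\le-1$. Set $z_j:=z_0^{(j)}$ and
$q:=K(d/dt)z_0$. Then $q$ is continuous, $\norm{q(t)}\le C\norm{z(0)}$ for
$t\le0$, and $z_j=\nu_j*q$ for $j\ge1$.

\begin{lemma}\label{lem:suff}
If $b>\beta_*$, then $k\in\Omega^{\rm all}$.
\end{lemma}

\begin{proof}
Choose $d\in\cM_+$ and $\beta_\infty+R\le\rho<\rho_1<b+R$ with
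$\cS d\le\rho d$. There is no uniform bound on $\dot q$, so we work with the
weight $w:=d+\varepsilon$.

\emph{Step 1: a weighted form of the supersolution inequality.}
We claim that $\varepsilon,\alpha>0$ can be chosen as follows. Whenever
$\tau>0$ and continuous functions $\psi_0,\dots,\psi_n$ on $(-\infty,0]$
satisfy
\begin{equation}\label{eq:weighted}
|\psi_j(r)-\psi_j(r')|\le w(r-r')\,e^{-\alpha(\tau+r')},\qquad r'<r\le0,
\end{equation}
we have $\sum_j\Delta_\tau(\tilde\nu_j*\psi_j)\le\rho_1w(\tau)$.

Let $\varepsilon\le1$, $\alpha\le\gamma_0/2$, $I:=[-\tau-H,0]$ and
$\varepsilon':=\varepsilon+(e^{\alpha H}-1)\sup w$. By \eqref{eq:mcshane}
there are $\phi_j\in\Lip(d)$ with $0\le\psi_j-\phi_j\le\varepsilon'$ on $I$. To
the left of $I$ we have $|\psi_j-\phi_j|(r)\le Ce^{-\alpha(\tau+r)}$. The
atoms of the $\tilde\nu_j$ are nonnegative and sum to
$\beta_\infty+R\le\rho$. Also
$\norm{h_j-h_j(\cdot-\tau)}_{L^1}\le Cd_0(\tau)$, where $h_j$ is extended by
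zero. Therefore
\[
\sum_j\Delta_\tau(\tilde\nu_j*\psi_j)\le
\rho\,d(\tau)+\bigl(\rho+Cd_0(\tau)\bigr)\varepsilon'+Ce^{-\gamma_0H/2}.
\]
First choose $\varepsilon$ with $C\varepsilon d_0\le(\rho_1-\rho)d$. Then
choose $H$ large and $\alpha$ small, so that
$(\rho+C)(\varepsilon'-\varepsilon)+Ce^{-\gamma_0H/2}\le(\rho_1-\rho)\varepsilon$.
This proves the claim. Decreasing $\alpha$, we may also assume
\[
\alpha<k_nb,\qquad \kappa:=\frac{\rho_1}{b+R-\alpha/k_n}<1 .
\]

\emph{Step 2: comparison with time shifts.}
Fix a nonzero solution and $T>0$. Put
\[
Q:=\sup_{t\le T}\norm{q(t)},\qquad
N:=\sup_{s<t\le T}\frac{e^{\alpha s}\norm{q(t)-q(s)}}{w(t-s)}\in(0,\infty).
\]
Let $0\le s<t\le T$ and $\tau=t-s$. For unit functionals $\xi_j$ on $X$, the
functions $\psi_j(r):=e^{\alpha s}\xi_j(q(t+r))/N$ satisfy
\eqref{eq:weighted}. Choosing norming functionals in Step 1 yields
\[
\sum_j\norm{(\tilde\nu_j*q)(t)-(\tilde\nu_j*q)(s)}
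\le\rho_1Nw(\tau)e^{-\alpha s}.
\]
The plant is time invariant, so $z(\cdot+\tau)$ is also a solution. By
\eqref{eq:dini}, the function $Y(s):=\norm{q(s+\tau)-q(s)}$ satisfies
\[
k_n^{-1}D^+Y\le-(b+R)Y+\rho_1Nw(\tau)e^{-\alpha s},\qquad Y(0)\le2Q .
\]
Integration gives $e^{\alpha s}Y(s)\le2Q+\kappa Nw(\tau)$ for
$0\le s\le T-\tau$. For $s<0$ this bound is trivial. Hence
$N\le2Q/\varepsilon+\kappa N$, that is, $N\le CQ$.

\emph{Step 3: exponential decay.}
The first identity in \eqref{eq:smooth} now gives
$\norm{z_j(t)}\le CQe^{-\alpha t}$ for $j\ge1$ and $0\le t\le T$. Apply
\eqref{eq:dini} with $R=0$ to $z$ and the zero solution. We obtain
$\norm{q(t)}\le C_1Qe^{-\alpha t}$ on $[0,T]$, with $C_1$ independent of $T$,
$X$ and the plant. Fix $T_0>0$ with $C_1e^{-\alpha T_0}\le\frac12$. The
supremum $Q$ is then attained at a time $t\le T_0$, and \eqref{eq:gronwall}
gives $Q\le C\norm{z(0)}$. Since $k_0z_0=q-\sum_{j\ge1}k_jz_j$ and $T$ is
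arbitrary, \eqref{eq:exp} follows.
\end{proof}

\subsection{Oscillation from a subsolution}

We make the subsolution periodic, realize it by a closed curve in
$\ell_\infty^m$, and extend the vector field off that curve.

\begin{lemma}\label{lem:periodic}
For each $\beta<\beta_*$ there are $P>0$ and a $P$-periodic $d\in\cM$,
positive on $(0,P)$, with $\cT d\ge\beta d$.
\end{lemma}

\begin{proof}
Take a nonzero $d$ with $\cS d=\rho d$, where $\rho=\beta_*+R$. Its zeros form
a closed subgroup of $\R$. If that subgroup is $P\mathbb Z$ with $P>0$, we are
done. Otherwise $d>0$ away from zero, and we normalize $\sup d=2$.

\emph{Step 1: making the modulus constant at infinity.}
Put
\[
\theta(\tau):=\min\{|\tau|/H,1\},\qquad d_H:=(1-\theta)d+2\theta .
\]
Partition $\R$ into cells of length $H$ with a uniformly random offset.
Consider the metric that equals $d(t-s)$ within a cell and $2$ between
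different cells. Its mean is $d_H(t-s)$, so $d_H\in\cM_+$.

Up to an additive constant, every member of $\Lip(d)$ lies in
$B:=\{\phi\in\Lip(d):|\phi|\le1\}$. Let
$A_j:=\sup_{\phi\in B}(\tilde\nu_j*\phi)(0)$. Then
$\rho d=\cS d\le2\sum_jA_j$, and hence $\sum_jA_j\ge\rho$.

Fix $\tau>0$ and $\psi,\phi\in B$. Let $\zeta$ increase linearly from $0$ at
$-\tau$ to $\theta(\tau)$ at $0$, and be constant on either side. Define
\[
\Psi:=(1-\theta(\tau))\psi+\zeta\phi-(\theta(\tau)-\zeta)\,\phi(\cdot+\tau).
\]
At each time, $\Psi$ is a convex combination of three fixed members of $B$.
Between times $s$ and $t$, the weights move a mass
$\vartheta=|\zeta(t)-\zeta(s)|\le\theta(t-s)$. Hence
$|\Psi(t)-\Psi(s)|\le(1-\vartheta)d(t-s)+2\vartheta\le d_H(t-s)$. Since
$\zeta$ is $1/H$-Lipschitz,
\[
\Delta_\tau(\tilde\nu_j*\Psi)\ge(1-\theta(\tau))\Delta_\tau(\tilde\nu_j*\psi)
+2\theta(\tau)(\tilde\nu_j*\phi)(0)-C/H .
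\]
Optimizing for each $j$ and summing gives $\cS d_H\ge\rho d_H-C/H$, with $C$
independent of $H$ and $\tau$.

For $H\ge\tau_1$ and $\tau\ge\tau_1$ we have $d_H(\tau)\ge2\tau_1/H$, so
$\cS d_H\ge(\rho-C/\tau_1)d_H$ there. On $(0,\tau_1]$ we have
$\cS d_H\ge\cS d=\rho d$. On this interval $d_H/d\to1$ uniformly as
$H\to\infty$, because $d$ is positive and subadditive and thus bounded below
by a multiple of $\tau$. Taking $\tau_1$ and then $H$ large, we get
$\cS d_H\ge\rho'd_H$ for some $\rho'>\beta+R$.

\emph{Step 2: closing the time axis.}
For $P\ge4H$, let $\hat d(\tau):=\min_{l\in\mathbb Z}d_H(\tau+lP)$. This is a
$P$-periodic member of $\cM$, positive on $(0,P)$, and it equals $d_H$ on
$[-3P/4,3P/4]$. By \eqref{eq:mcshane}, each $\psi\in\Lip(d_H)$ agrees on
$[-3P/4,0]$ with a member of $\Lip(\hat d)$. Their difference is bounded by
$4$. The bounds on $h_j$ and $h_j'$ therefore give
\[
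\cS\hat d(\tau)\ge\cS d_H(\tau)-Ce^{-\gamma_0P/4}d_0(\tau),
\qquad 0<\tau\le P/2 .
\]
For large $P$ the right side is at least $(\beta+R)\hat d(\tau)$. Both
$\hat d$ and $\cS\hat d$ are even and $P$-periodic, so this holds for all
$\tau$.
\end{proof}

The next lemma is the main step. In the maximum norm, the input condition in
\eqref{eq:class} constrains \emph{every} coordinate at which an increment of
$q$ is largest. We use peaking functions to ensure that only favourable
coordinates can be largest.

\begin{lemma}\label{lem:curve}
Let $b<\beta_*$. There are $m$, $\Lambda>b$, $\kappa_0<1$ and a smooth
$P$-periodic curve $q$ in $\ell_\infty^m$, which embeds $\R/P\mathbb Z$, with
the following property. If $z_j:=\nu_j*q$ for $j\ge1$,
$v:=\nu_0*q-\dot q/k_n$ and $g:=\Lambda q-v$, then for all $s,t$
\begin{equation}\label{eq:interp}
\norm{g(t)-g(s)}\le\kappa_0\Big((\Lambda-b)\norm{q(t)-q(s)}
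+\sum_{j=1}^nL_j\norm{z_j(t)-z_j(s)}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Take $\beta\in(b,\beta_*)$, and take $d$ and $P$ from
Lemma~\ref{lem:periodic}. Put $\omega:=2\pi/P$ and
$c(\tau):=2\sin(\omega\tau/2)$. For a $P$-periodic $C^1$ function $\psi$, the
quotient
\[
[\psi](t,\tau):=\frac{\psi(t)-\psi(t-\tau)}{c(\tau)}
\]
extends continuously to the compact set
$\mathcal C:=(\R/P\mathbb Z)\times[0,P]$. Its values at $\tau=0$ and $\tau=P$
are $\pm\dot\psi(t)/\omega$, and
\begin{equation}\label{eq:flip}
[-\psi](t,\tau)=[\psi](t-\tau,P-\tau).
\end{equation}
For any member of $\cM$, subadditivity implies that its quotient by $\tau$
tends to its Lipschitz constant as $\tau\downarrow0$. With
Lemma~\ref{lem:basic}~i), this shows that $\bar d:=d/c$ and $\bar W_j:=W_jd/c$
extend continuously to $[0,P]$. They are symmetric about $P/2$, and
\[
\min\bar d>0,\qquad \sum_{j=0}^nL_j\bar W_j\ge\beta\bar d .
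\]

\emph{Step 1: almost extremal functions.}
For each $\sigma\in[0,P]$, each $j$ and each $\delta>0$, there is a smooth
$\psi_\sigma^j\in\Lip(d)$ with
\begin{equation}\label{eq:almost}
[\nu_j*\psi_\sigma^j](0,\sigma)>\bar W_j(\sigma)-\delta,
\qquad\text{and, for $j=0$,}\quad
[\psi_\sigma^0](0,\sigma)>\bar d(\sigma)-\delta .
\end{equation}
For $0<\sigma<P$, mollify a near maximizer; this preserves $\Lip(d)$. For
$\sigma=0$, take such a function $\psi$ for a small $\sigma'>0$ and use
$\frac1{\sigma'}\int_{t-\sigma'}^t\psi$. Its derivative at zero is the
difference quotient of $\psi$, and averaging commutes with $\nu_j$. For
$\sigma=P$, change the sign.

\emph{Step 2: peaking functions.}
Let $\Gamma(t):=(\cos\omega t,\sin\omega t)$. Then $[\Gamma](t,\tau)$ is the
unit direction of the oriented chord from $\Gamma(t-\tau)$ to $\Gamma(t)$, or
of a tangent if $\tau\in\{0,P\}$. For $\sigma\in[0,P]$, let $\xi$ be the
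linear coordinate of the plane in the direction $[\Gamma](0,\sigma)$. Let
$\upsilon$ be the signed distance from the line through $\Gamma(0)$ with that
direction. On the unit disc $|\xi|\le1$ and $|\upsilon|\le2$, so the function
$\xi(1-\upsilon^2/8)$ has squared gradient
\[
(1-\upsilon^2/8)^2+\xi^2\upsilon^2/16\le1-\upsilon^2/8 .
\]
Let $p_\sigma$ be its composition with $\Gamma$. The quotient $[p_\sigma]$ is
the mean directional derivative along the chord. So $|[p_\sigma]|\le1$, and
$[p_\sigma](t,\tau)=1$ exactly when the chord lies on the line with the same
orientation, that is, when $(t,\tau)=(0,\sigma)$. The quotient is jointly
continuous in $(\sigma,t,\tau)$.

Fix $\varepsilon>0$. By \eqref{eq:smooth}, the derivatives $(h_0*\psi)'$,
$\psi\in\Lip(d)$, are uniformly bounded and uniformly Lipschitz. The quotients
$[h_0*\psi]$ are thus equicontinuous on $\mathcal C$. Choose $r_0>0$ such that
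they, $\bar d$ and $\bar W_0$ all vary by at most $\varepsilon$ over distances
less than $r_0$. By compactness there is $\kappa\in(0,1)$, independent of
$\sigma$, such that
\begin{equation}\label{eq:peak}
[p_\sigma](t,\tau)>1-\kappa\quad\Longrightarrow\quad
\operatorname{dist}\bigl((t,\tau),(0,\sigma)\bigr)<r_0 .
\end{equation}

\emph{Step 3: a finite family whose maximizers are all favourable.}
Use \eqref{eq:almost} with $\delta=\varepsilon\kappa$. Set
$\phi_\sigma^0:=\psi_\sigma^0+\varepsilon p_\sigma$, and
$\phi_\sigma^j:=\psi_\sigma^j$ for $j\ge1$. The strict inequalities in
\eqref{eq:almost} persist for $\tau$ near $\sigma$. Finitely many $\sigma$
therefore give a finite set $\Phi$ of functions $\pm\phi_\sigma^j$, with
$\Phi=-\Phi$, such that for all $\tau\in[0,P]$
\begin{align*}
U(\tau)&:=\max_{\phi\in\Phi,\,t}[\phi](t,\tau)
\in\bigl(\bar d(\tau)+\varepsilon(1-\kappa),\ \bar d(\tau)+\varepsilon\bigr],\\
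U_j(\tau)&:=\max_{\phi\in\Phi,\,t}[\nu_j*\phi](t,\tau)>\bar W_j(\tau)-\varepsilon,
\qquad j\ge1 .
\end{align*}

Suppose $[\phi](t,\tau)=U(\tau)$ with $\phi\in\Phi$. Then
$[\dot\phi](t,\tau)=\partial_t[\phi](t,\tau)=0$. Since $U>\bar d$, the function
$\phi$ is some $\pm\phi_\sigma^0$, and by \eqref{eq:flip} it suffices to treat
the plus sign. The lower bound on $U$ forces
\[
[p_\sigma](t,\tau)>1-\kappa,\qquad
[\psi_\sigma^0](t,\tau)>\bar d(\tau)-\varepsilon .
\]
By \eqref{eq:peak}, $(t,\tau)$ is within $r_0$ of $(0,\sigma)$. Consequently
\[
[\psi_\sigma^0](t,\tau)\ge[\psi_\sigma^0](0,\sigma)-2\varepsilon,\qquad
[h_0*\psi_\sigma^0](t,\tau)\ge[h_0*\psi_\sigma^0](0,\sigma)-\varepsilon .
\]
Since $a_0>0$ and $|[\nu_0*p_\sigma]|\le\norm{\nu_0}$, it follows that
\[
[\nu_0*\phi](t,\tau)\ge\bar W_0(\tau)-(2a_0+3+\norm{\nu_0})\varepsilon .
\]
Thus every maximizer satisfies
\begin{equation}\label{eq:good}
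[\nu_0*\phi-\dot\phi/k_n](t,\tau)+\sum_{j=1}^nL_jU_j(\tau)-bU(\tau)
\ge(\beta-b)\min\bar d-C\varepsilon ,
\end{equation}
where $C$ does not depend on $\varepsilon$. Fix $\varepsilon$ so that the right
side is positive.

\emph{Step 4: finitely many coordinates.}
Let $q(t)$ have the coordinates $\phi(t+lP/N)$, where $\phi\in\Phi$ and
$0\le l<N$. As $N\to\infty$, $\norm{[q]}\to U$ and $\norm{[z_j]}\to U_j$
uniformly on $\mathcal C$. For large $N$ we thus have $\norm{[q]}>0$, so $q$ is
an embedding. For large $N$ we also have, at every point of $\mathcal C$ and
for every coordinate $i$,
\[
[q_i]=\norm{[q]}\quad\Longrightarrow\quad
[v_i]+\sum_{j=1}^nL_j\norm{[z_j]}-b\norm{[q]}>0 .
\]
Indeed, a sequence of violations would have a subsequence with fixed $\phi$
and convergent $(t+lP/N,\tau)$, and its limit would contradict
\eqref{eq:good}. Fix such an $N$. By compactness of $\mathcal C$, for large
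$\Lambda$ and all $i$,
\[
\Lambda\bigl(\norm{[q]}-[q_i]\bigr)+[v_i]+\sum_{j=1}^nL_j\norm{[z_j]}
-b\norm{[q]}>0\quad\text{on }\mathcal C .
\]
This says $[g_i]<(\Lambda-b)\norm{[q]}+\sum_{j\ge1}L_j\norm{[z_j]}$. The
negative of each coordinate is again a coordinate, so the same bound holds
for $\norm{[g]}$. Compactness now supplies $\kappa_0<1$.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $y$ be a smooth embedding of a circle in a finite-dimensional normed
space $Y$. Let $g$ be a smooth real function on the circle with
$|g(t)-g(s)|\le\kappa_0\norm{y(t)-y(s)}$, where $\kappa_0<1$. Then there is a
smooth $\hat g:Y\to\R$, with Lipschitz constant less than one, such that
$\hat g\circ y=g$.
\end{lemma}

\begin{proof}
Fix $\kappa_1\in(\kappa_0,1)$. The Hahn--Banach theorem and a partition of
unity give a smooth family of functionals $\xi_t$ with
$\xi_t(\dot y(t))=\dot g(t)$ and $\norm{\xi_t}<\kappa_1$. Let $\pi$ be a smooth
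projection of a tubular neighbourhood onto the parameter circle. Put
\[
g_1(x):=g(\pi x)+\xi_{\pi x}\bigl(x-y(\pi x)\bigr).
\]
Its derivative at $y(t)$ is $\xi_t$. On a sufficiently thin tube $g_1$ is
$\kappa_1$-Lipschitz: use the derivative bound for close pairs of points, and
continuity with $\kappa_0<\kappa_1$ for the other pairs. McShane's theorem
extends $g_1$ from this tube to a $\kappa_1$-Lipschitz function $g_2$ on $Y$.

Let $g_3$ be a mollification of $g_2$. Let $\zeta$ be a smooth cutoff with
values in $[0,1]$, supported inside the tube and equal to one on the curve.
Then $\hat g:=\zeta g_2+(1-\zeta)g_3$ is smooth and $\hat g\circ y=g$. Its
derivative has norm at most
$\kappa_1+\sup\norm{D\zeta}\cdot\sup|g_2-g_3|$, which is less than one for a
fine mollification.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:pi}]
Part i) of Theorem~\ref{thm:main} follows from Lemma~\ref{lem:eigen} and
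Lemma~\ref{lem:basic}~iv).

\emph{Part iii).}
Take the curve of Lemma~\ref{lem:curve}. Give the space of vectors
$(z_1,\dots,z_n,q)$ the norm
\begin{equation}\label{eq:Ynorm}
(\Lambda-b)\norm q+\sum_{j=1}^nL_j\norm{z_j},
\end{equation}
omitting the variable $z_1$ if $n=1$ and $L=0$. By \eqref{eq:interp},
Lemma~\ref{lem:extend} applies to each coordinate of $g$. It gives a smooth
map $\hat g$ into $\ell_\infty^m$ that equals $g$ along the curve and satisfies
$\norm{\partial\hat g/\partial z_j}\le L_j$ and
$\norm{\partial\hat g/\partial q}\le\Lambda-b$. Hence $\hat F:=\Lambda q-\hat g$
obeys \eqref{eq:class} and equals $v$ along the curve.

Let $z_0$ be the periodic solution of $K(d/dt)z_0=q$. Then $z_j=z_0^{(j)}$ and
$v=-\dot z_n$. Take $y^*=0$ and
\[
f(x_1,\dots,x_n,u):=\hat F\bigl(-x_1,\dots,-x_n,\ u+k_0z_0(0)\bigr).
\]
Then $x=-z_1$ and $\eta=z_0-z_0(0)$ solve the closed loop. The error $z_1$ is
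periodic, and it is nonconstant because $q$ is.

\emph{Part ii).}
By Lemma~\ref{lem:suff} and part iii), it remains to exclude
$k\in\Omega^\infty$ when $b=\beta_*$. Suppose \eqref{eq:exp} holds in this
case. For $0<\varepsilon<b$, part iii) with input margin $b-\varepsilon$ gives
a plant with a nonzero periodic solution $z$. Let $F$ be its centred map.
Then $F+\varepsilon q$ is admissible with margin $b$. Let $\tilde z$ be the
solution of this second closed loop with $\tilde z(t_0)=z(t_0)$. As in
\eqref{eq:dini},
\[
D^+|z-\tilde z|\le C|z-\tilde z|+C\varepsilon|z| .
\]
Consequently, for every $t_0$ and $T>0$,
\[
|z(t_0+T)|\le C\bigl(Me^{-\alpha T}+\varepsilon e^{CT}\bigr)\max_t|z(t)| .
\]
Choose $T$ and then $\varepsilon$ so that the factor on the right is less than
one. Choosing $t_0+T$ at the maximum of $|z|$ gives a contradiction.

Theorem~\ref{thm:pi} follows from part ii) and Lemma~\ref{lem:eigen}.
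\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gaps}]
\emph{Part i).}
We follow the continuation argument of~\cite{Z}, with a norming functional in
place of the inner product. Zero is not an eigenvalue, since $\Theta$ is
invertible. An eigenvalue $\mathrm i\omega$ with $\omega>0$ gives a real
solution with sinusoidal $q\ne0$. Let $Q=\max\norm q$ be attained at $t_0$,
and let $\xi$ be a unit functional with $\xi(q(t_0))=Q$. The scalar sinusoid
$\xi(q(t))$ peaks at $t_0$. At that time,
\[
\xi(\dot q)=0,\quad \xi(\nu_0*q)=Q\Re G_0(\mathrm i\omega),\quad
\norm{z_j}\le Q|G_j(\mathrm i\omega)|,\quad \xi(\Theta q)\ge bQ .
\]
Applying $\xi$ to \eqref{eq:loop} gives $b\le\beta(\omega)$, a contradiction.

The admissible matrices form a convex set containing $D_j=0$, $\Theta=bI$.
This member is Hurwitz. For $n=1$ that is clear, and for $n=2$ it follows from
$b>\beta(\sqrt{k_i/k_d})\ge k_i/(k_pk_d)$. By continuity of the eigenvalues,
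every member is Hurwitz.

\emph{Part ii).}
Let $b>\btv$. Choose $\alpha>0$ with
$\beta':=\sum_jL_j\int e^{\alpha r}\,d|\nu_j|(r)<b-\alpha/k_n$. Attach a past to
the solution as before, and put $Q:=\sup_{t\le T}e^{\alpha t}\norm{q(t)}$. Almost
everywhere on $[0,T]$,
\[
k_n^{-1}D^+\norm q\le-b\norm q+\beta'Qe^{-\alpha t}.
\]
Hence $Q\le C\norm{z(0)}+\beta'Q/(b-\alpha/k_n)$, which gives uniform
exponential stability.

Let $b<\btv$. There is a smooth periodic $\phi$ with $\phi(0)=1$, with
$|\phi|<1$ at all other points of a period $P$, and with
\[
(\nu_0*\phi)(0)+\sum_{j=1}^nL_j\max_t|(\nu_j*\phi)(t)|>b .
\]
To construct it, take $n+1$ long disjoint windows with right endpoints $t_j$,
where $t_0=0$. On the $j$th window let $\phi(t_j-r)$ approximate
$\operatorname{sign}h_j(r)$ in $L^1$, with $\phi(t_j)$ close to one.

Let $q_l(t):=\phi(t+lP/N)$ for $0\le l<N$, and define $z_j$ and $v$ as in
Lemma~\ref{lem:curve}. For large $N$, a coordinate of largest modulus is
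positive and lies near the peak of $\phi$, where $\dot\phi=0$. It therefore
satisfies $v_l+\sum_{j\ge1}L_j\norm{z_j}>b\norm q$. As in Step 4 of that lemma,
for large $\Lambda$ the vector $g:=\Lambda q-v$ satisfies $\norm g\le\varrho$ at
all times, where $\varrho$ is the quantity \eqref{eq:Ynorm}. Choose signed
coordinate functionals $\xi_q,\xi_j$, measurable in time, that norm $q$ and
$z_j$. Set
\[
D_j:=\frac{L_j}{\varrho}\,g\,\xi_j,\qquad
\Theta:=\Lambda I-\frac{\Lambda-b}{\varrho}\,g\,\xi_q .
\]
These matrices are bounded and admissible, and
$\dot z_n=-v=\sum_jD_jz_j-\Theta q$. This is the required periodic solution.

\emph{Part iii).}
For $n=1$ the claim is $1<\lambda_*<2$. Let $n=2$. The supremum defining $\bE$
is attained, so $\bE<\beta_*$ by Lemma~\ref{lem:chord}. By
Lemma~\ref{lem:basic}~i), $\beta_*\le\btv$. Suppose equality holds. Take $d$
from Lemma~\ref{lem:eigen} and $\tau>0$ with $d(\tau)>0$. Since $L_1>0$, we must
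have $W_1d(\tau)=\norm{\nu_1}d(\tau)$. By the Arzel\`a--Ascoli theorem, this
supremum is attained by some $\psi\in\Lip(d)$. Therefore
\[
\psi(-r)-\psi(-r-\tau)=d(\tau)\operatorname{sign}h_1(r)
\quad\text{for almost every }r>0 .
\]
The left side is continuous. But $h_1$ is analytic and nonzero with integral
zero, so it changes sign at an isolated zero. This contradiction gives
$\beta_*<\btv$.
\end{proof}

\section{Conclusion}

We determined the scalar PID and PI gains that regulate the non-affine classes
of~\cite{Z} exponentially in all norms, uniformly in the dimension. The
maximum norm is the worst case, and the threshold is the principal eigenvalue
of an operator on moduli of continuity. For PI control it is
$\lambda_*=1.2550\ldots$ times the Euclidean threshold, whereas time-varying
Jacobians require the factor $2$. For both controllers, the exact region lies
strictly between those given by linear plants and by the time-varying matrix
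family.

Three questions remain. Our construction gives no useful bound on the
dimension of an oscillating plant, so the exact region in a fixed
$\ell_\infty^m$ is open. We have not found a closed form for the PID
eigenvalue. Finally, the dimension-independent PI constant for the
$\ell_p$ norms equals $1$ at $p=2$ by~\cite{Z} and $\lambda_*$ at $p=\infty$
by Theorem~\ref{thm:pi}; its value for other $p$ is not determined here.

\end{document}
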